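\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal M}
\newcommand{\B}{\mathcal B}
\newcommand{\En}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\p}{\mathbf p}
\newcommand{\s}{\mathbf s}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\hl}{\widehat\lambda}
\newcommand{\hp}{\widehat\phi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Lip}{Lip}
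\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\gap}{gap}

\title{Sharp spectral convergence for manifold learning\\ with arbitrary norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral methods in manifold learning describe a data set by the low eigenvectors of a graph Laplacian. When affinities are computed with an arbitrary norm, Kileel, Moscovich, Zelesko and Singer showed that this matrix converges pointwise to a differential operator, and they asked about rates and about spectral convergence. In this paper, we prove spectral convergence at a sharp rate, for every norm and every positive Lipschitz sampling density. For $n$ points on a $d$-dimensional manifold and kernel width $\sigma$, the eigenvalue error and the $L^2$ eigenvector error are $O(\sigma^2+(n\sigma^d)^{-1}+n^{-1/2})$, with an extra $\sqrt{\log n/n}$ for eigenvectors when $d=2$. For $d\ge3$ this gives the rate $n^{-2/(d+2)}$. The bound is new even for the Euclidean norm, where the best previous rate was $n^{-2/(d+4)}$. The proof combines a cancellation along the geodesic flow with a duality argument on the random graph. For $d\geq 3$, we show that the eigenvalue bound is attained on the round sphere and that the eigenvector rate is minimax optimal.
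\end{abstract}

\section{Introduction}

Laplacian eigenmaps \cite{BN03} and diffusion maps \cite{CL06} start from points $\x_1,\dots,\x_n$ on a $d$-dimensional submanifold $\M\subseteq\R^D$. They join the points by edges with weights
\begin{equation}\label{eq:weights}
K\big(\|\x_i-\x_l\|/\sigma\big),
\end{equation}
and return the first few eigenvectors of the Laplacian of this graph. The norm in \eqref{eq:weights} is usually Euclidean, but other choices can suit the data better. An example is the wavelet approximation of the Earthmover's distance, a weighted $\ell_1$-norm that has been used to map the conformations of molecules \cite{KMZS}.

Kileel, Moscovich, Zelesko and Singer \cite{KMZS} found the continuum limit for a general norm. Their theorem concerns one fixed function at one fixed point, and it has no rate. Thus it does not describe the eigenvectors, which are the output of the algorithm. Their limit also has a first-order coefficient that can jump, in which case the convergence is not uniform. They left open whether the eigenvectors converge, how fast convergence occurs, and how the speed depends on the norm.

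Our main result (Theorem~\ref{thm:main}) shows that eigenvalues and eigenvectors converge with error
\begin{equation}\label{eq:delta}
\delta:=\sigma^2+\frac1{n\sigma^d}+\frac1{\sqrt n},
\end{equation}
up to a logarithm for eigenvectors when $d=2$. It holds as soon as $n\sigma^d$ exceeds a constant multiple of $\log n$. The norm affects only the constants, and only through its equivalence constants with the Euclidean norm. There are two gains in \eqref{eq:delta}. First, the bias has order $\sigma^2$, although neither the norm nor the density need be differentiable. Second, the sampling term $(n\sigma^d)^{-1}$ is the square of the one in the best existing Euclidean bounds.

As a second contribution, Section~\ref{sec:lower} gives matching lower bounds for $d\ge3$. On the round sphere, the eigenvalue error has order exactly $\delta$ for every admissible width. On any manifold and for any norm, no estimator of a simple eigenfunction beats $n^{-2/(d+2)}$ uniformly over Lipschitz densities.

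\subsection{Related work}

For the Euclidean norm, spectral convergence goes back to Belkin and Niyogi \cite{BN07}, and rates were developed in \cite{BIK14,GGHS,CGT}, among other works. The two results closest to ours are as follows. Garc\'ia Trillos, Li and Venkatraman \cite{GLV} obtained the rate $n^{-2/(d+4)}$, up to logarithms, for $C^{2,\alpha}$ densities. Divol \cite{Divol} bounded the sampling error by $(n\sigma^d)^{-1/2}$, without logarithms, for a normalized kernel on a large class of metric measure spaces. With a bias of order $\sigma^2$, this again gives $n^{-2/(d+4)}$. He expected an $L^2$ eigenvector sampling error of order $\sigma(n\sigma^d)^{-1/2}$ and left this open. For $d\ge3$ and the optimal width, our bound on the total error has that order. The minimax lower bound $n^{-2/(d+4)}$ in \cite{GLV} measures eigenfunctions in $H^1$, so it does not conflict with our result.

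Chaubet and Divol \cite{CD} found the minimax rate $n^{-(s+1)/(2s+d)}$ for eigenfunctions, for $d\ge3$ and densities of smoothness $s\ge2$, using plug-in estimators on a known manifold. Our rate is the value of this expression at $s=1$, and it is achieved without knowing the manifold. Fluctuations of graph eigenvalues are studied in \cite{LGLS,BP}. Armstrong and Venkatraman \cite{AV} proved optimal rates in a different regime, that of Euclidean Poisson clouds with bounded mean degree.

Beyond the Euclidean norm, Xu and Singer \cite{XS} proved pointwise convergence for metrics that approximate a Riemannian distance. On smooth Finsler manifolds, mean value Laplacians were studied by Centore \cite{Centore} and by Dias, Grysz\'owka and Tewodrose \cite{DGT}, and convergence of their spectra was anticipated in \cite{BIK19}. The second-moment tensor $A$ below appears in \cite{KMZS}. Up to a scalar factor, it is the dual of the Binet--Legendre metric \cite{MT}.

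Several ideas in our proof are borrowed. Liouville's theorem was applied to nonlocal energies in \cite{BIK14}. Measuring the residual of an eigenfunction in a discrete $H^{-1}$ norm is due to \cite{GLV}. The Aubin--Nitsche duality argument, and the principle that eigenvalue errors are quadratic in energy errors, come from finite element theory \cite{Ciarlet,BO}. The new ingredients are a second-order bias estimate for nonsmooth norms (Proposition~\ref{prop:bias}) and a consistency estimate for the random graph that holds simultaneously for all $H^2$ functions (Proposition~\ref{prop:key}). The latter is what makes duality available.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\textbf{Symbol}&\textbf{Description}\\\hline
$\mu$, $\dist$, $\Delta_\M$ & Volume measure, geodesic distance, Laplace--Beltrami operator\\
$|\cdot|$, $\|\cdot\|_\B$ & Euclidean norm, norm with unit ball $\B$\\
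$P=\rho\mu$, $P_n$ & Sampling distribution, empirical measure\\
$\|\cdot\|_P$, $\|\cdot\|_n$ & Norms of $L^2(P)$ and $L^2(P_n)$; likewise for inner products\\
$L_n$, $L_\sigma$, $L$ & Graph, population and limiting Laplacians\\
$\En_n$, $\En_\sigma$, $\En$ & Their bilinear forms; $\En(u)$ means $\En(u,u)$\\
$\|v\|_{s,n}$ & Discrete Sobolev norm $\|(1+L_n)^{s/2}v\|_n$\\
$\|Y\|_{[p]}$ & Moment $(\E|Y|^p)^{1/p}$ of a random variable or vector
\end{tabular}
\caption{Notation.}
\end{table}

\section{Background: spectra of graph Laplacians}

Fix a number $\Lambda\ge1$. The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] $\M\subseteq\R^D$ is a smooth compact connected submanifold without boundary, of dimension $d\ge1$.
\item[(A2)] $\|\cdot\|_\B$ is a norm on $\R^D$ with $\Lambda^{-1}|\cdot|\le\|\cdot\|_\B\le\Lambda|\cdot|$.
\item[(A3)] $\x_1,\dots,\x_n$ are i.i.d.\ with law $P=\rho\mu$, where $\Lambda^{-1}\le\rho\le\Lambda$ and $\Lip(\rho)\le\Lambda$.
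\item[(A4)] $K:[0,\infty)\to[0,\infty)$ is non-increasing and left-continuous, $K(1)>0$, and $K(t)=O(e^{-t})$.
\end{itemize}
Every norm satisfies (A2) for some $\Lambda$. Assumption (A4) covers the Gaussian kernel $e^{-t^2}$ and the $0/1$ kernel $\one(t\le1)$. For $0<\sigma\le1$, put
\[
k(\x,\y):=\frac{K(\|\x-\y\|_\B/\sigma)}{m_K\,\sigma^{d+2}},\qquad m_K:=(d+2)\int_0^\infty K(t)\,t^{d+1}dt .
\]
The \emph{graph Laplacian} and its bilinear form are
\begin{align*}
L_nu(\x)&:=\int k(\x,\y)\big(u(\x)-u(\y)\big)\,dP_n(\y),\\
\En_n(u,v)&:=\langle L_nu,v\rangle_n=\frac12\iint k(\x,\y)\big(u(\x)-u(\y)\big)\big(v(\x)-v(\y)\big)\,dP_n(\x)\,dP_n(\y).
\end{align*}
Replacing $P_n$ by $P$ defines the \emph{population Laplacian} $L_\sigma$ and its form $\En_\sigma$. A function on $\M$ is regarded as a vector in $L^2(P_n)\cong\R^n$ by restriction. On this space, $L_n$ has eigenvalues $0=\hl_0\le\dots\le\hl_{n-1}$ and orthonormal eigenvectors $\hp_0,\dots,\hp_{n-1}$.

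\begin{remark}
The operators $L_n$, $L_\sigma$ and $L$ are positive semi-definite. For the Gaussian kernel, $m_K=\Gamma(\frac{d+4}2)$, and $L_n$ is $-c_n^{-1}\mathcal L_{n,\B}$ in the notation of \cite{KMZS}.
\end{remark}

\subsection{Existing theory: the pointwise limit}

View $T_\p\M$ as a linear subspace of $\R^D$, and define
\begin{equation}\label{eq:A}
A(\p):=\frac12\int_{T_\p\M\cap\B}\s\s^\top d\s .
\end{equation}
The operator of \cite{KMZS} is $\Delta_{\M,\B}f=\langle A,\nabla^2f\rangle+\langle\mathbf t,\nabla f\rangle$. Here $\mathbf t$ is a vector field obtained by integrating their tilt function, which is built from the second fundamental form of $\M$ and the tangent cones of $\partial\B$. We will not need its formula.

\begin{theorem}[{\cite[main theorem and Section 4]{KMZS}}]\label{thm:KMZS}
Let $\rho$ be constant, $K$ Gaussian, $f\in C^3(\M)$ and $\p\in\M$. Then $-L_\sigma f(\p)\to\Delta_{\M,\B}f(\p)/\vol(\M)$ as $\sigma\to0$. If $\sigma=n^{-1/(2d+4+\alpha)}$ with $\alpha>0$, then $-L_nf(\p)$ converges almost surely to the same limit.
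\end{theorem}

We use Theorem~\ref{thm:KMZS} only to identify our limit with theirs (Proposition~\ref{prop:identify}).

\section{Tools, statement of the main theorem, first properties}

This section collects the tools for the proof and states the main result in Section~\ref{sec:statement}. The result involves an eigenvalue index $j$ and a moment $p$. The symbols $\lesssim$, $\asymp$, $O(\cdot)$, $c$ and $C$ refer to positive constants that depend only on $\M,K,\Lambda,j,p$ and on any Sobolev exponents displayed.

\subsection{Preliminaries from Riemannian geometry}

Since $\M$ is compact and embedded, $\dist(\x,\y)\asymp|\x-\y|$. A geodesic ball $B(\x,r)$ has volume $\lesssim r^d$, and has volume $\asymp r^d$ if $r\le1$.

Let $S\M$ be the unit tangent bundle. For $\xi=(\x,\theta)\in S\M$, let $\gamma_\xi$ be the geodesic with initial data $\xi$. Let $\Phi_t$ be the geodesic flow and $X$ its generator. Liouville's theorem says that $\Phi_t$ preserves the measure $d\xi=d\theta\,d\mu(\x)$, where $d\theta$ is surface measure on the unit sphere $S_\x\M$ (counting measure if $d=1$). Hence $\int (Xf)g\,d\xi=-\int f\,Xg\,d\xi$ for Lipschitz $f,g$. Below the injectivity radius $r_0$, polar coordinates $\y=\gamma_\xi(r)$ give
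\[
d\mu(\y)=J(\xi,r)\,r^{d-1}dr\,d\theta,\qquad J=1+O(r^2).
\]

The function $N(\xi):=\|\theta\|_\B$ is Lipschitz on $S\M$ and takes values in $[\Lambda^{-1},\Lambda]$. Taylor expansion of $\gamma_\xi$ in $\R^D$ and the triangle inequality give
\begin{equation}\label{eq:chord}
\|\gamma_\xi(r)-\gamma_\xi(0)\|_\B=rN(\xi)+O(r^2),\qquad
\|\gamma_\xi(\tfrac r2)-\gamma_\xi(-\tfrac r2)\|_\B=rN(\xi)+O(r^3).
\end{equation}
The second estimate is better because the second fundamental form cancels at the midpoint.

\subsection{Preliminaries from analysis and probability}

Rescaling the embedding $W^{d,q}\subseteq C^0$ shows that for a smooth tensor field $F$, $0<h\le1$ and $2\le q<\infty$,
\begin{equation}\label{eq:sob}
h^d|F(\x)|^q\lesssim\sum_{m=0}^dh^{qm}\int_{B(\x,h)}|\nabla^mF|^q\,d\mu .
\end{equation}
We smooth functions at the scale of the kernel using the heat operator $\Pi:=\exp(\sigma^2\Delta_\M)$. Set
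\[
\beta:=1\ \ (d=1),\qquad \beta:=\sqrt{\log(e/\sigma)}\ \ (d=2),\qquad \beta:=\sigma^{1-d/2}\ \ (d\ge3).
\]

\begin{lemma}[Smoothing]\label{lem:heat}
For integers $m\ge0$ and for $2\le q<\infty$,
\begin{gather*}
\|\Pi z\|_{H^{2+m}}\lesssim\sigma^{-m}\|z\|_{H^2},\qquad \|\Pi z\|_{C^1}\lesssim\beta\|z\|_{H^2},\\
\|z-\Pi z\|_{H^1}\lesssim\sigma\|z\|_{H^2},\qquad \|z-\Pi z\|_{L^q}\lesssim\sigma^2\|z\|_{W^{2,q}} .
\end{gather*}
\end{lemma}

The proof is in Appendix~\ref{app:heat}. We also use two moment inequalities, valid for $q\ge2$. For independent centered real variables $Y_i$, Rosenthal's inequality \cite{Rosenthal} reads
\begin{equation}\label{eq:ros}
\Big\|\sum Y_i\Big\|_{[q]}\le C_q\Big(\sum\E Y_i^2\Big)^{1/2}+C_q\Big(\sum\E|Y_i|^q\Big)^{1/q}.
\end{equation}
For martingale differences $Y_i$ in a Hilbert space, Burkholder's inequality \cite{Burkholder} followed by Minkowski's gives
\begin{equation}\label{eq:burk}
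\Big\|\sum Y_i\Big\|_{[q]}\le(q-1)\Big(\sum\|Y_i\|_{[q]}^2\Big)^{1/2}.
\end{equation}

\subsection{Second differences along the geodesic flow}

Given functions $f$ and $\tau$ on $S\M$, write
\[
f_\pm(\xi):=f(\Phi_{\pm\tau(\xi)}\xi),\qquad D_\tau f:=f_++f_--2f .
\]
In our application the step $\tau$ is proportional to $1/N$, so it is only Lipschitz. Even so, $D_\tau f$ is of second order after integration against a test function.

\begin{lemma}\label{lem:flow}
Let $f,g,\tau$ be Lipschitz on $S\M$, with $0\le\tau\le h$ and $|X\tau|\le h$. If $1\le q\le\infty$ and $1/q+1/q'=1$, then
\[
\Big|\int g\,D_\tau f\,d\xi\Big|\le2h^2\big(\|g\|_{L^{q'}}+\|Xg\|_{L^{q'}}\big)\|Xf\|_{L^q}.
\]
\end{lemma}

\begin{proof}
The function $G(\xi):=\int_0^{\tau(\xi)}\big(f(\Phi_t\xi)-f(\Phi_{-t}\xi)\big)dt$ is Lipschitz. Differentiating along an orbit gives $XG=D_\tau f+(X\tau)(f_+-f_-)$ almost everywhere. Therefore
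\[
\int g\,D_\tau f\,d\xi=-\int (Xg)\,G\,d\xi-\int g\,(X\tau)(f_+-f_-)\,d\xi .
\]
Put $I:=\int_{-h}^h|Xf|\circ\Phi_t\,dt$. Then $|f_+-f_-|\le I$ and $|G|\le hI$. By Liouville's theorem, $\|I\|_{L^q}\le2h\|Xf\|_{L^q}$. Now apply H\"older's inequality.
\end{proof}

\subsection{The limiting operator and the main theorem}\label{sec:statement}

\begin{definition}
The \emph{limiting Laplacian} $L$ is the self-adjoint operator on $L^2(P)$ associated with the form
\[
\En(u,v):=\int_\M\langle A\nabla u,\nabla v\rangle\,\rho^2d\mu,\qquad u,v\in H^1(\M).
\]
That is, $Lu=-\rho^{-1}\dv(\rho^2A\nabla u)$.
\end{definition}

By Lemma~\ref{lem:elliptic} below, $L$ has eigenvalues $0=\lambda_0<\lambda_1\le\cdots$ and an orthonormal basis of $C^1$ eigenfunctions $\phi_0,\phi_1,\dots$. To allow for multiplicities, define
\begin{align*}
\err_j&:=\min\big\{\|\hp_j-\phi\|_n:\ L\phi=\lambda_j\phi,\ \|\phi\|_P=1\big\},\\
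\gap_j&:=\min\big(\{1\}\cup\{|\lambda_i-\lambda_j|:\ \lambda_i\ne\lambda_j\}\big).
\end{align*}

\begin{theorem}[Main result: spectral convergence for an arbitrary norm]\label{thm:main}
Assume (A1)--(A4), and fix $j\ge0$ and $1\le p<\infty$. There is a constant $C=C(\M,K,\Lambda,j,p)$ such that whenever $n\ge2$, $\sigma\le1/C$ and $n\sigma^d\ge C\log n$,
\begin{align}
\big\|\hl_j-\lambda_j\big\|_{[p]}&\le C\Big(\sigma^2+\frac1{n\sigma^d}+\frac1{\sqrt n}\Big),\label{eq:main1}\\
\big\|\err_j\big\|_{[p]}&\le\frac C{\gap_j}\Big(\sigma^2+\frac1{n\sigma^d}+\frac1{\sqrt n}+\one_{d=2}\sqrt{\frac{\log n}n}\Big).\label{eq:main2}
\end{align}
\end{theorem}

The proof occupies Section~\ref{sec:proof}.

\begin{corollary}\label{cor:rate}
For $\sigma=n^{-1/(d+2)}$, every moment $\|\cdot\|_{[p]}$ of the errors is at most of the following order.
\begin{center}
\begin{tabular}{lccc}
&$d=1$&$d=2$&$d\ge3$\\\hline
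eigenvalues&$n^{-1/2}$&$n^{-1/2}$&$n^{-2/(d+2)}$\\
eigenvectors&$n^{-1/2}$&$(\log n/n)^{1/2}$&$n^{-2/(d+2)}$
\end{tabular}
\end{center}
For $\sigma=n^{-a}$ with any $0<a<1/d$, both errors are almost surely $O(n^\eta\delta)$ as $n\to\infty$, for every $\eta>0$. In particular, they tend to zero almost surely for the widths in Theorem~\ref{thm:KMZS}.
\end{corollary}

\begin{proof}
The table follows by substitution. For the rest, use Markov's inequality with $p>2/\eta$ and the Borel--Cantelli lemma.
\end{proof}

\subsection{First properties of $L$}

\begin{lemma}\label{lem:elliptic}
The tensor $A$ is Lipschitz and uniformly positive definite. The operator $L$ has domain $H^2$, with $\|z\|_{H^2}\asymp\|(1+L)z\|_P$. Its spectrum is discrete, and $\lambda_i\asymp\nu_i$ uniformly in $i$, where $\nu_i$ are the eigenvalues of $-\Delta_\M$. If $i\lesssim1$ and $q<\infty$, then $\|\phi_i\|_{W^{2,q}}+\|\phi_i\|_{C^1}\lesssim1$.
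\end{lemma}

The proof is in Appendix~\ref{app:elliptic}. Next, $L$ is indeed the operator of \cite{KMZS}: the tilt term is the divergence of the second moment.

\begin{proposition}\label{prop:identify}
For $f\in C^3(\M)$, we have $\Delta_{\M,\B}f=\dv(A\nabla f)$ almost everywhere.
\end{proposition}

\begin{proof}
Take $\rho$ constant and $K$ Gaussian. By Proposition~\ref{prop:bias} below, $L_\sigma f$ is uniformly bounded and converges to $Lf=-\dv(A\nabla f)/\vol(\M)$ in distributions. Theorem~\ref{thm:KMZS} gives its pointwise limit. The two limits agree by dominated convergence.
\end{proof}

\subsection{Example: the Euclidean norm}

Here $A=\frac{|\mathbb S^{d-1}|}{2d(d+2)}\,\mathrm{Id}$, so $L$ is a multiple of the usual weighted Laplace--Beltrami operator. The rates in Corollary~\ref{cor:rate} improve on $n^{-2/(d+4)}$ by a power of $n$ in every dimension, and they require less smoothness of $\rho$.

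\subsection{Example: the circle with a weighted $\ell_1$-norm}

Let $\M$ be the unit circle with angle $\vartheta$, and let $\|\x\|_\B=w_1|x_1|+w_2|x_2|$. Then $N=w_1|\sin\vartheta|+w_2|\cos\vartheta|$ and $A=1/(3N^3)$, so
\[
\dv(A\nabla f)=\frac{f''}{3N^3}-\frac{N'f'}{N^4}.
\]
This agrees with \cite[Section 3.7]{KMZS}; see also \cite[Section 4.1]{XS}. For the Gaussian kernel $L_\sigma f$ is continuous, while $N'$ jumps at multiples of $\pi/2$. So for typical $f$, the quantity $\|L_\sigma f-Lf\|_{L^\infty}$ does not tend to zero. Nevertheless, the eigenpairs converge at the rate $n^{-1/2}$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The proof has eight steps. Steps 1 and 2 bound the bias. Steps 3--5 compare the graph with the continuum to accuracy
\[
\eps:=\sigma+(n\sigma^d)^{-1/2},
\]
simultaneously for all $H^2$ functions. Because the comparison is simultaneous, Step 6 can apply it to a dual problem whose data depend on the sample. In Step 7 this shows that the residual of an eigenfunction, which has size $\eps$ in $\|\cdot\|_{-1,n}$, has size $\eps^2+\beta/\sqrt n$ in $\|\cdot\|_{-2,n}$. Step 8 turns these bounds into the theorem.

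Since moments increase with $p$, we assume $p\ge d+1$.

\subsection{Step 1: bound the population Laplacian}

\begin{proposition}\label{prop:bias}
For $0<\sigma\le1$:
\begin{enumerate}
\item[i.] $\|L_\sigma u\|_P\lesssim\|u\|_{H^2}$ and $\sup|L_\sigma u|\lesssim\|u\|_{C^2}$;
\item[ii.] $|\En_\sigma(u,v)-\En(u,v)|\lesssim\sigma^2\|u\|_{H^2}\|v\|_{H^2}$.
\end{enumerate}
\end{proposition}

By density, we may take $u,v\in C^2$. As in \cite{KMZS}, we first reduce to the $0/1$ kernel. For $t>0$, write $K(t)=\kappa([t,\infty))$, where $\kappa$ is a measure on $(0,\infty)$ with all moments finite. Off the diagonal,
\[
k(\x,\y)=\int\frac{\one(\|\x-\y\|_\B\le s\sigma)}{(s\sigma)^{d+2}}\;\frac{s^{d+2}\,d\kappa(s)}{m_K},
\]
and $s^{d+2}d\kappa/m_K$ is a probability measure with finite second moment. So it suffices to prove the proposition for the $0/1$ kernel and all widths $h>0$. We denote the corresponding objects by $L_h$ and $\En_h$. For $h\gtrsim1$ the kernel is bounded and both claims are immediate. Hence we assume $h$ is small.

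Define the radial domains
\[
\mathcal R(\xi):=\{r\in(0,r_0):\|\gamma_\xi(r)-\gamma_\xi(0)\|_\B\le h\},\quad
\mathcal R'(\xi):=\{r\in(0,r_0):\|\gamma_\xi(\tfrac r2)-\gamma_\xi(-\tfrac r2)\|_\B\le h\}.
\]
These sets and the interval $(0,h/N(\xi)]$ lie in $(0,C_1h]$ for a constant $C_1$. By \eqref{eq:chord}, the symmetric differences of $\mathcal R(\xi)$ and $\mathcal R'(\xi)$ with that interval have lengths $O(h^2)$ and $O(h^3)$, respectively. For a tensor field $F$, let $I_F(\xi):=\int_{-C_1h}^{C_1h}|F|(\gamma_\xi(t))\,dt$. Liouville's theorem gives
\begin{equation}\label{eq:IF}
\|I_F\|_{L^2(S\M)}\lesssim h\|F\|_{L^2},\qquad\text{and clearly}\qquad\sup I_F\lesssim h\sup|F| .
\end{equation}

\begin{proof}[Proof of part i]
In polar coordinates,
\[
-L_hu(\x)=h^{-d-2}\int_{S_\x\M}\int_{\mathcal R(\xi)}\big(u(\gamma_\xi(r))-u(\x)\big)\,\rho(\gamma_\xi(r))\,J\,r^{d-1}dr\,d\theta .
\]
The increment of $u$ is at most $I_{\nabla u}$ in absolute value, and $\rho(\gamma_\xi(r))J=\rho(\x)+O(h)$. Replace $\rho J$ by $\rho(\x)$ and $\mathcal R$ by $(0,h/N]$. Then replace the increment by $r\langle\nabla u(\x),\theta\rangle$, from which it differs by at most $rI_{\nabla^2u}$. The integral that remains vanishes, because $N$ is even in $\theta$. Collecting the errors,
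\[
|L_hu(\x)|\lesssim h^{-1}\int_{S_\x\M}(I_{\nabla u}+I_{\nabla^2u})\,d\theta ,
\]
and \eqref{eq:IF} finishes the proof.
\end{proof}

\subsection{Step 2: parameterize by midpoints and obtain the bias}

\begin{proof}[Proof of Proposition~\ref{prop:bias}, part ii]
Let $\|u\|_{H^2}=\|v\|_{H^2}=1$. Write $\En_h$ in polar coordinates. For each $r$, substitute $\Phi_{-r/2}\xi$ for $\xi$. With $\y_\pm=\gamma_\xi(\pm r/2)$, Liouville's theorem gives
\[
\En_h(u,v)=\frac1{2h^{d+2}}\int_{S\M}\int_{\mathcal R'(\xi)}\big(u(\y_+)-u(\y_-)\big)\big(v(\y_+)-v(\y_-)\big)\rho(\y_+)\rho(\y_-)\big(1+O(r^2)\big)r^{d-1}dr\,d\xi .
\]
Dropping the $O(r^2)$ and replacing $\mathcal R'$ by $(0,h/N]$ changes this by $O(\int I_{\nabla u}I_{\nabla v}\,d\xi)=O(h^2)$.

Now substitute $r=sh/N$ with $0<s\le1$, and set $\tau:=sh/(2N)$. Then $\tau+|X\tau|\lesssim h$. Let $U:=Xu=\langle\nabla u,\theta\rangle$ and $V:=Xv$. We have
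\[
u(\y_+)-u(\y_-)=r\,(U+U'),\qquad U':=\frac12\int_0^1D_{t\tau}U\,dt,
\]
and we define $V'$ in the same way. Thus
\begin{equation}\label{eq:expand}
\En_h(u,v)=\frac12\int_0^1s^{d+1}\int_{S\M}N^{-d-2}(U+U')(V+V')\,\rho_+\rho_-\,d\xi\,ds+O(h^2).
\end{equation}
Expand the product in the four increments $U'$, $V'$, $\rho_+-\rho$ and $\rho_--\rho$. Polar coordinates in \eqref{eq:A} give
\begin{equation}\label{eq:Apolar}
A(\x)=\frac1{2(d+2)}\int_{S_\x\M}\theta\theta^\top N^{-d-2}\,d\theta ,
\end{equation}
so the term with no increment equals $\En(u,v)$. Next, $|U'|\lesssim I_{\nabla^2u}$, $|V'|\lesssim I_{\nabla^2v}$ and $|\rho_\pm-\rho|\lesssim h$. By \eqref{eq:IF}, every term with at least two increments is $O(h^2)$. The terms with exactly one increment are
\[
\int N^{-d-2}\rho^2V\,U'\,d\xi,\qquad\int N^{-d-2}\rho^2U\,V'\,d\xi,\qquad\int N^{-d-2}\rho\,UV\,D_\tau\rho\,d\xi .
\]
Each is $O(h^2)$ by Lemma~\ref{lem:flow}. For the first, take $f=U$, $g=N^{-d-2}\rho^2V$ and $q=2$. The second is symmetric. For the third, take $f=\rho$, $g=N^{-d-2}\rho\,UV$ and $q=\infty$, and note that $\|g\|_{L^1}+\|Xg\|_{L^1}\lesssim1$ by Cauchy--Schwarz.
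\end{proof}

\subsection{Step 3: divide the manifold into cells}

Let $\ell:=\sigma/(5\Lambda)$, and let $\{\p_a\}$ be a maximal $\ell$-separated subset of $\M$. Let $\{Q_a\}$ be its Voronoi partition, with ties broken measurably. Then $Q_a\subseteq B(\p_a,\ell)$ and $P(Q_a)\asymp\sigma^d$. Define the event
\[
\Omega:=\big\{\tfrac12P(Q_a)\le P_n(Q_a)\le2P(Q_a)\text{ for all }a\big\}.
\]
By Chernoff's bound, if the constant in Theorem~\ref{thm:main} is large enough, then
\begin{equation}\label{eq:Omega}
\mathbb P(\Omega^c)\le C\sigma^{-d}e^{-cn\sigma^d}\le n^{-4p}.
\end{equation}

Set $R_{ab}:=1+\dist(\p_a,\p_b)/\sigma$ and $\omega_{ab}:=e^{-c_1R_{ab}}$. By (A4), we can fix $c_1>0$ so small that
\begin{equation}\label{eq:ktail}
\dist(\x,\y)\le\sigma R_{ab},\qquad k(\x,\y)\,\sigma^2R_{ab}^2\lesssim\sigma^{-d}\omega_{ab}\qquad(\x\in Q_a,\ \y\in Q_b).
\end{equation}
For each $a$ there are $O(t^d)$ indices $b$ with $R_{ab}\le t$, so $\sum_b\omega_{ab}\lesssim1$. It follows that
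\begin{equation}\label{eq:kmass}
\sup_\x\int k(\x,\y)\big(\sigma^2+\dist(\x,\y)^2\big)\,dP(\y)\lesssim1 .
\end{equation}
On $\Omega$ the same holds for $P_n$. Hence, on $\Omega$,
\begin{equation}\label{eq:inverse}
\En_n(v)\lesssim\sigma^{-2}\|v\|_n^2\quad(v\in\R^n),\qquad\En_n(f)\lesssim\Lip(f)^2\quad(f:\M\to\R).
\end{equation}

Let $\mathcal N(a,b):=\{e:R_{ae}\le3R_{ab}\}$. A minimizing geodesic from a point of $Q_a$ to a point of $Q_b$ meets only cells indexed by $\mathcal N(a,b)$. A given index $e$ belongs to $\mathcal N(a,b)$ for $O(t^{2d})$ pairs with $R_{ab}\le t$. Therefore, for any numbers $t_e\ge0$,
\begin{equation}\label{eq:count}
\sum_{a,b}\omega_{ab}R_{ab}\sum_{e\in\mathcal N(a,b)}t_e\lesssim\sum_et_e .
\end{equation}

On $\Omega$, for $v\in\R^n$, let $v_a$ be the mean of $v$ over the sample points in $Q_a$. Let $\bar v:\M\to\R$ equal $v_a$ on $Q_a$. Note that $\|\bar v\|_P^2\asymp\sum_a\sigma^dv_a^2\lesssim\|v\|_n^2$.

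\begin{lemma}\label{lem:cells}
On $\Omega$, every $v\in\R^n$ satisfies
\begin{equation}\label{eq:poincare}
\|v-\bar v\|_n^2+\sum_{a,b}\sigma^d\omega_{ab}(v_a-v_b)^2\lesssim\sigma^2\En_n(v).
\end{equation}
Moreover, there is a smooth function $\tilde v$ with
\begin{equation}\label{eq:interp}
\|\bar v-\tilde v\|_P+\sigma\|\tilde v\|_{H^1}+\sigma^2\|\tilde v\|_{H^2}\lesssim\sigma\|v\|_{1,n}.
\end{equation}
\end{lemma}

\begin{proof}
Write $a\sim b$ if $\dist(\p_a,\p_b)\le3\ell$. In that case $\|\x-\y\|_\B\le5\Lambda\ell=\sigma$ on $Q_a\times Q_b$, so $k\gtrsim\sigma^{-d-2}$ there. The mean of $(v(\x)-v(\y))^2$ over the sample pairs in $Q_a\times Q_b$ equals $(v_a-v_b)^2$ plus the empirical variances of $v$ in the two cells. Summing over $a\sim b$, including $a=b$, gives
\[
\|v-\bar v\|_n^2+\sigma^d\sum_et_e\lesssim\sigma^2\En_n(v),\qquad t_e:=\sum_{e'\sim e}(v_e-v_{e'})^2 .
\]
For general $a,b$, follow a minimizing geodesic from $\p_a$ to $\p_b$ in steps of length at most $\ell$, and erase loops from the resulting list of cells. This gives a chain of $O(R_{ab})$ distinct indices in $\mathcal N(a,b)$, with consecutive ones related by $\sim$. So $(v_a-v_b)^2\lesssim R_{ab}\sum_{e\in\mathcal N(a,b)}t_e$, and \eqref{eq:count} proves \eqref{eq:poincare}.

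Take a smooth partition of unity with $\chi_b$ supported in $B(\p_b,2\ell)$ and $|\nabla^m\chi_b|\lesssim\sigma^{-m}$ for $m\le2$. Put $\tilde v:=\sum_bv_b\chi_b$. On $Q_a$ we have $\nabla^m(\tilde v-v_a)=\sum_{b\sim a}(v_b-v_a)\nabla^m\chi_b$, which is $O(\sigma^{-m}t_a^{1/2})$. Squaring and integrating gives \eqref{eq:interp}.
\end{proof}

\subsection{Step 4: control the local fluctuations}

Let $\iota:\M\to\R^D$ be the inclusion. We track the drift $L_n\iota$ at each sample point, together with the fluctuations of mass and of flux,
\[
F_a:=\sigma^{-d}(P_n-P)(Q_a),\qquad
F_{ab}:=\frac{\sigma^{1-d}}{\omega_{ab}}\iint_{Q_a\times Q_b}k(\x,\y)(\x-\y)\,d(P_n\otimes P_n-P\otimes P).
\]
We combine them into one random variable $W\ge\sigma$, defined by
\[
W^{2p}:=\sigma^{2p}+\frac1n\sum_i|\sigma L_n\iota(\x_i)|^{2p}+\sum_a\sigma^d|F_a|^{2p}+\sum_{a,b}\sigma^d\omega_{ab}|F_{ab}|^{2p}.
\]

\begin{lemma}\label{lem:W}
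$\|\one_\Omega W\|_{[2p]}\lesssim\eps$.
\end{lemma}

\begin{proof}
Write $P\psi=\int\psi\,dP$. Since $n\sigma^d\ge1$, applying \eqref{eq:ros} to each coordinate shows that
\begin{equation}\label{eq:ros2}
|\psi|\lesssim\sigma^{-d}\ \text{ and }\ P|\psi|\lesssim1\qquad\Longrightarrow\qquad\|(P_n-P)\psi\|_{[2p]}\lesssim(n\sigma^d)^{-1/2}.
\end{equation}
This also holds conditionally on $\x_i$, with $\psi$ allowed to depend on $\x_i$, because the $i$-th summand is $O(1/(n\sigma^d))$.

For $F_a$, take $\psi=\sigma^{-d}\one_{Q_a}$. For the drift, condition on $\x_i$ and take $\psi(\y)=\sigma k(\x_i,\y)(\x_i-\y)$. This is admissible by \eqref{eq:ktail} and \eqref{eq:kmass}, and its mean is $\sigma L_\sigma\iota(\x_i)=O(\sigma)$ by Proposition~\ref{prop:bias}.

For the flux, let $\psi_\x(\y):=\sigma\omega_{ab}^{-1}k(\x,\y)(\x-\y)\one_{Q_a}(\x)\one_{Q_b}(\y)$. By \eqref{eq:ktail}, $|\psi_\x|\lesssim\sigma^{-d}\one_{Q_a}(\x)\one_{Q_b}$. We have
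\[
F_{ab}=\sigma^{-d}\int_{Q_a}(P_n-P)\psi_\x\,dP_n(\x)+\int\sigma^{-d}P\psi_\x\,d(P_n-P)(\x).
\]
The second term is covered by \eqref{eq:ros2}. On $\Omega$ we have $\sigma^{-d}P_n(Q_a)\lesssim1$. So by Jensen's inequality, the $2p$-th power of the norm of the first term is at most
\[
\frac C{n\sigma^d}\sum_i\one_{Q_a}(\x_i)\,|(P_n-P)\psi_{\x_i}|^{2p}.
\]
By the conditional form of \eqref{eq:ros2}, this has expectation $O(\eps^{2p})$. Finally, the weights in the definition of $W$ have bounded sum.
\end{proof}

\subsection{Step 5: compare the graph with the continuum on all of $H^2$}

\begin{proposition}\label{prop:key}
On $\Omega$, for all $z\in H^2$ and all $v\in\R^n$,
\begin{align}
|\En_n(\Pi z,v)-\langle Lz,\bar v\rangle_P|&\lesssim W\|z\|_{H^2}\|v\|_{1,n},\label{eq:K1}\\
|\langle\Pi z,v\rangle_n-\langle z,\bar v\rangle_P|&\lesssim W\|z\|_{H^2}\|v\|_n,\label{eq:K2}\\
\|\overline{\Pi z}-z\|_P&\lesssim\sigma\|z\|_{H^2}.\label{eq:K3}
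\end{align}
\end{proposition}

\begin{proof}
Let $\|z\|_{H^2}=1$ and $w:=\Pi z$. Define $q$ by $\frac1q+\frac1{2p}=\frac12$. Since $2p>\max(d,2)$, we have $H^1\subseteq L^q$. Put
\[
\mathbf g_a:=\nabla w(\p_a)\in\R^D,\qquad H_a:=\sup_{Q_a}\big(|\nabla w|+|\nabla^2w|\big),\qquad H_{ab}:=\max_{e\in\mathcal N(a,b)}H_e .
\]
Apply \eqref{eq:sob} with $h=\sigma$ and sum over the cells; the balls $B(\p_a,2\sigma)$ have bounded overlap. By Lemma~\ref{lem:heat}, $\|w\|_{W^{m+1,q}}\lesssim\|w\|_{H^{m+2}}\lesssim\sigma^{-m}$. This gives $\sum_a\sigma^dH_a^2\lesssim1$ and, with \eqref{eq:count},
\begin{equation}\label{eq:wbounds}
\sum_a\sigma^d\big(|w(\p_a)|^q+|\mathbf g_a|^q\big)\lesssim1,\qquad\sum_{a,b}\sigma^d\omega_{ab}H_{ab}^2\lesssim1 .
\end{equation}
Let $\x\in Q_a$ and $\y\in Q_b$. As a map into $\R^D$, the gradient $\nabla w$ has derivative $O(|\nabla w|+|\nabla^2w|)$. So $|\nabla w-\mathbf g_a|\lesssim\sigma R_{ab}H_{ab}$ along a minimizing geodesic from $\x$ to $\y$. Integrating along it and using \eqref{eq:ktail},
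\begin{equation}\label{eq:taylor}
k(\x,\y)\big(w(\x)-w(\y)\big)=k(\x,\y)\langle\mathbf g_a,\x-\y\rangle+O(\sigma^{-d}\omega_{ab}H_{ab}).
\end{equation}

To prove \eqref{eq:K1}, split the difference as
\[
\langle L_nw,v-\bar v\rangle_n+(\En_n-\En_\sigma)(w,\bar v)+\langle L_\sigma w-Lz,\bar v\rangle_P .
\]

\emph{First term.} For $\x_i\in Q_a$, \eqref{eq:taylor} gives $L_nw(\x_i)=\langle\mathbf g_a,L_n\iota(\x_i)\rangle+O(\sum_b\omega_{ab}H_{ab})$. H\"older's inequality and \eqref{eq:wbounds} yield $\sigma\|L_nw\|_n\lesssim W$. By \eqref{eq:poincare}, the term is $O(W\|v\|_{1,n})$.

\emph{Second term.} By \eqref{eq:taylor}, it equals
\[
\frac12\sum_{a,b}\sigma^d\omega_{ab}\,\frac{v_a-v_b}\sigma\,\Big(\langle\mathbf g_a,F_{ab}\rangle+O(\sigma H_{ab})\Big).
\]
Use H\"older's inequality with weights $\sigma^d\omega_{ab}$, with exponents $(2,q,2p)$ for the main part and $(2,2)$ for the remainder. By \eqref{eq:poincare} and \eqref{eq:wbounds}, the term is $O(W\|v\|_{1,n})$.

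\emph{Third term.} It equals
\[
\langle L_\sigma w-Lz,\bar v-\tilde v\rangle_P+(\En_\sigma-\En)(w,\tilde v)+\En(w-z,\tilde v).
\]
By Proposition~\ref{prop:bias} and Lemmas~\ref{lem:heat} and~\ref{lem:elliptic}, this is at most a constant times the left side of \eqref{eq:interp}. So it is $O(\sigma\|v\|_{1,n})$, which proves \eqref{eq:K1}.

The oscillation of $w$ on $Q_a$ is $O(\sigma H_{aa})$. Also $\sum_a\sigma^dH_{aa}^2\lesssim1$ and $\|w-z\|_P\lesssim\sigma$. These facts give \eqref{eq:K3}, as well as
\[
\langle w,v\rangle_n-\langle z,\bar v\rangle_P=\sum_a\sigma^dv_a\,w(\p_a)\,F_a+O(\sigma\|v\|_n).
\]
H\"older's inequality with exponents $(2,q,2p)$ now gives \eqref{eq:K2}.
\end{proof}

\subsection{Step 6: solve the dual problem}

The next lemma plays the role of $H^2$ regularity for the graph.

\begin{lemma}\label{lem:lift}
On $\Omega$, there is a linear map $Z:\R^n\to H^2$ such that
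\[
\|Zv\|_{H^2}\lesssim\|v\|_{2,n},\qquad\|v-\Pi Zv\|_{1,n}\lesssim W\|v\|_{2,n}.
\]
Consequently, every $\zeta\in\R^n$ satisfies
\begin{equation}\label{eq:AN}
\|\zeta\|_{-2,n}\lesssim W\|\zeta\|_{-1,n}+\sup_{\|z\|_{H^2}\le1}\langle\zeta,\Pi z\rangle_n .
\end{equation}
\end{lemma}

\begin{proof}
Let $g:=(1+L_n)v$, so that $\|g\|_n=\|v\|_{2,n}$. Let $g^\sharp$ equal $g_aP_n(Q_a)/P(Q_a)$ on $Q_a$. Then $\|g^\sharp\|_P\lesssim\|g\|_n$, and $\langle g^\sharp,\bar u\rangle_P=\langle g,\bar u\rangle_n$ for all $u\in\R^n$. Define $z=Zv:=(1+L)^{-1}g^\sharp$. The first bound follows from Lemma~\ref{lem:elliptic}. By \eqref{eq:K1} and \eqref{eq:K2}, and then \eqref{eq:poincare},
\[
\langle(1+L_n)\Pi z,u\rangle_n=\langle g,\bar u\rangle_n+O(W\|g\|_n\|u\|_{1,n})=\langle(1+L_n)v,u\rangle_n+O(W\|g\|_n\|u\|_{1,n}).
\]
Taking $u=\Pi z-v$ gives the second bound. For \eqref{eq:AN}, write $\langle\zeta,v\rangle_n=\langle\zeta,v-\Pi Zv\rangle_n+\langle\zeta,\Pi Zv\rangle_n$ and take the supremum over $\|v\|_{2,n}\le1$.
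\end{proof}

\subsection{Step 7: estimate the residual of an eigenfunction}

\begin{proposition}\label{prop:residual}
For $i\lesssim1$, let $\zeta_i:=(L_n-\lambda_i)\phi_i\in\R^n$. Then:
\begin{enumerate}
\item[i.] $\big\|\one_\Omega\|\zeta_i\|_{-1,n}\big\|_{[2p]}\lesssim\eps$;
\item[ii.] $\|\langle\zeta_i,\phi_l\rangle_n\|_{[p]}\lesssim\eps^2+n^{-1/2}$ for $l\lesssim1$;
\item[iii.] $\big\|\one_\Omega\|\zeta_i\|_{-2,n}\big\|_{[p]}\lesssim\eps^2+\beta n^{-1/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We drop the index $i$ from $\zeta_i$, $\lambda_i$ and $\phi_i$.

\emph{Part i.} Since $L\phi=\lambda\phi$, the bounds \eqref{eq:K1} and \eqref{eq:K2} give $\|(L_n-\lambda)\Pi\phi\|_{-1,n}\lesssim W$ on $\Omega$. By \eqref{eq:inverse},
\[
\|(L_n-\lambda)(\phi-\Pi\phi)\|_{-1,n}\lesssim\|\phi-\Pi\phi\|_{1,n}\lesssim\sigma^{-1}\|\phi-\Pi\phi\|_n .
\]
By Jensen's inequality and Lemmas~\ref{lem:heat} and~\ref{lem:elliptic}, $\big\|\|\phi-\Pi\phi\|_n\big\|_{[2p]}\le\|\phi-\Pi\phi\|_{L^{2p}(P)}\lesssim\sigma^2$. Now use Lemma~\ref{lem:W}.

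\emph{Parts ii and iii.} We treat the mean and the fluctuation separately. For deterministic continuous $w\in H^2$, Proposition~\ref{prop:bias} gives
\begin{equation}\label{eq:mean}
\E\langle\zeta,w\rangle_n=(1-\tfrac1n)\En_\sigma(\phi,w)-\En(\phi,w)=O(\eps^2\|w\|_{H^2}).
\end{equation}
Next, let $\Psi$ be a deterministic map from $\M$ to a Hilbert space with $\sup|\Psi|+\Lip(\Psi)\le b$. Consider
\[
Y:=\int\zeta\Psi\,dP_n=\frac1{2n^2}\sum_{s,t}k(\x_s,\x_t)\big(\phi(\x_s)-\phi(\x_t)\big)\big(\Psi(\x_s)-\Psi(\x_t)\big)-\frac\lambda n\sum_s\phi(\x_s)\Psi(\x_s).
\]
Let $Y^{(s)}$ be the sum of the terms that involve $\x_s$. Since $\|\phi\|_{C^1}\lesssim1$,
\[
|Y^{(s)}|\lesssim\frac bn\Big(1+\int k(\x_s,\y)\dist(\x_s,\y)^2\,dP_n(\y)\Big).
\]
By \eqref{eq:kmass} and the conditional form of \eqref{eq:ros2}, $\|Y^{(s)}\|_{[p]}\lesssim b/n$. The $s$-th increment of the Doob martingale of $Y$ equals $\E[Y^{(s)}|\x_1,\dots,\x_s]-\E[Y^{(s)}|\x_1,\dots,\x_{s-1}]$. So \eqref{eq:burk} gives
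\begin{equation}\label{eq:fluct}
\|Y-\E Y\|_{[p]}\lesssim b/\sqrt n .
\end{equation}

Part ii follows from \eqref{eq:mean} and \eqref{eq:fluct} with $w=\Psi=\phi_l$. For part iii, let $\Psi(\x)\in H^2$ represent the functional $z\mapsto\Pi z(\x)$. By Lemma~\ref{lem:heat}, we can take $b\lesssim\beta$. The supremum in \eqref{eq:AN} is then $\|Y\|_{H^2}$, and \eqref{eq:mean} gives $\|\E Y\|_{H^2}\lesssim\eps^2$. The other term in \eqref{eq:AN} contributes $O(\eps^2)$, by part i, Lemma~\ref{lem:W} and Cauchy--Schwarz.
\end{proof}

\subsection{Step 8: pass from residuals to eigenpairs}

Since $\lambda_i\asymp\nu_i\to\infty$, there is an index $j'\lesssim1$ with $\lambda_{j'}\ge\lambda_j+1$. By pigeonhole, we can fix $m$ with $j\le m\lesssim1$ and $\lambda_{m+1}-\lambda_m\gtrsim1$. We first rule out spurious eigenvalues below this gap.

\begin{lemma}\label{lem:spurious}
On $\Omega$, we have $\hl_{m+1}\ge\lambda_{m+1}-CW$ and $\hl_j\lesssim1$.
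\end{lemma}

\begin{proof}
For the first claim, we may assume $\hl_{m+1}\le\lambda_{m+1}$. By counting dimensions, there is $v\in\operatorname{span}(\hp_0,\dots,\hp_{m+1})$ with $\|v\|_n=1$ such that $z:=Zv$ is orthogonal to $\phi_0,\dots,\phi_m$. We have $\|v\|_{2,n}\lesssim1$. Lemma~\ref{lem:lift} and \eqref{eq:K3} give $\|z\|_{H^2}\lesssim1$ and $\|v-\Pi z\|_{1,n}+\|\bar v-z\|_P\lesssim W$. Using \eqref{eq:K2} and \eqref{eq:K1},
\[
\|z\|_P^2=\langle z,\bar v\rangle_P+O(W)=1+O(W),\qquad\En(z)=\langle Lz,\bar v\rangle_P+O(W)=\En_n(v)+O(W).
\]
The claim follows, because $\En(z)\ge\lambda_{m+1}\|z\|_P^2$ and $\En_n(v)\le\hl_{m+1}$.

For the second claim, fix $j+1$ Lipschitz functions with disjoint supports, each equal to $1$ on some ball. On $\Omega$, each ball has $P_n$-mass $\gtrsim1$, since $\sigma$ is small. By \eqref{eq:inverse}, $\En_n(f)\lesssim\|f\|_n^2$ on their span. Apply the min-max principle.
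\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
With maxima over $i,l\le m$, set
\[
T:=W^2+\max\|\zeta_i\|_{-1,n}^2+\max|\langle\zeta_i,\phi_l\rangle_n|+\max|(P_n-P)(\phi_i\phi_l)|,\qquad T':=T+\max\|\zeta_i\|_{-2,n}.
\]
Lemma~\ref{lem:W}, Proposition~\ref{prop:residual} and \eqref{eq:ros} give
\begin{equation}\label{eq:T}
\|\one_\Omega T\|_{[p]}\lesssim\delta,\qquad\|\one_\Omega T'\|_{[p]}\lesssim\delta+\beta n^{-1/2}.
\end{equation}
We claim that on $\Omega$,
\begin{equation}\label{eq:claim}
|\hl_j-\lambda_j|\lesssim T,\qquad\err_j\lesssim T'/\gap_j .
\end{equation}
Both left sides are $O(1)$, by Lemmas~\ref{lem:spurious} and~\ref{lem:elliptic}. So in proving each inequality, we may assume that its right side is below a small constant. We use the identity
\begin{equation}\label{eq:coef}
(\hl_l-\lambda_i)\langle\phi_i,\hp_l\rangle_n=\langle\zeta_i,\hp_l\rangle_n .
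\end{equation}

\emph{Eigenvalues.} As $T$ is small, Lemma~\ref{lem:spurious} gives $\hl_l-\lambda_i\gtrsim1+\hl_l$ for $i\le m<l$. Let $\widehat E$ be the orthogonal projection onto $\operatorname{span}(\hp_0,\dots,\hp_m)$. By \eqref{eq:coef}, $\|(1-\widehat E)\phi_i\|_{1,n}^2\lesssim\|\zeta_i\|_{-1,n}^2\le T$. Let $u=\sum_{i\le m}c_i\phi_i$ with $\sum c_i^2=1$. The definition of $T$ gives $\|u\|_n^2=1+O(T)$ and $\En_n(u)=\En(u)+O(T)$. The vectors $\widehat Eu$ and $(1-\widehat E)u$ are orthogonal for both discrete forms, so
\[
\|\widehat Eu\|_n^2=1+O(T),\qquad\En_n(\widehat Eu)=\En(u)+O(T).
\]
Thus $\widehat E$ is an isomorphism from $\operatorname{span}(\phi_0,\dots,\phi_m)$ onto $\operatorname{span}(\hp_0,\dots,\hp_m)$, and it changes Rayleigh quotients by $O(T)$. The min-max principle in these two spaces gives $|\hl_i-\lambda_i|\lesssim T$ for all $i\le m$.

\emph{Eigenvectors.} Let $\mathcal I:=\{i:\lambda_i=\lambda_j\}\subseteq\{0,\dots,m\}$, and let $\widehat E_{\mathcal I}$ be the orthogonal projection onto $\operatorname{span}(\hp_i:i\in\mathcal I)$. As $T'/\gap_j$ is small, the preceding paragraph gives $|\hl_l-\lambda_j|\gtrsim\gap_j(1+\hl_l)$ for all $l\notin\mathcal I$. By \eqref{eq:coef}, every unit eigenfunction $\phi$ for $\lambda_j$ satisfies
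\[
\|\phi-\widehat E_{\mathcal I}\phi\|_n\lesssim T'/\gap_j,\qquad\text{and hence}\qquad\|\widehat E_{\mathcal I}\phi\|_n=1+O(T'/\gap_j).
\]
So $\widehat E_{\mathcal I}$ is injective on this eigenspace. By counting dimensions, we can choose $\phi$ so that $\widehat E_{\mathcal I}\phi$ is a positive multiple of $\hp_j$. This proves \eqref{eq:claim}.

\emph{Conclusion.} Off $\Omega$, we use the crude bounds $\hl_j\lesssim\sigma^{-d-2}\le n^3$ and $\err_j\lesssim1$. By \eqref{eq:Omega}, this event contributes $O(1/n)$ to the moments. Finally, $\beta n^{-1/2}$ equals $n^{-1/2}$ for $d=1$, is $O(\sqrt{\log n/n})$ for $d=2$, and equals $\sigma(n\sigma^d)^{-1/2}\le\delta$ for $d\ge3$. So \eqref{eq:T} and \eqref{eq:claim} give \eqref{eq:main1} and \eqref{eq:main2}.
\end{proof}

\section{Optimality: matching lower bounds}\label{sec:lower}

In this section $d\ge3$. We show that the eigenvalue bound cannot be improved for the graph Laplacian, and that the eigenvector rate cannot be improved by any method.

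\subsection{Eigenvalues on the round sphere}

\begin{theorem}\label{thm:sphere}
Let $\M=\mathbb S^d\subseteq\R^{d+1}$, with the Euclidean norm, the uniform density and any kernel satisfying (A4). If $n\ge2$, $\sigma\le1/C$ and $n\sigma^d\ge C\log n$, then $\lambda_1-\E\hl_1\ge c\,\delta\ge c\,n^{-2/(d+2)}$.
\end{theorem}

\begin{proof}
Let $\phi$ be $\sqrt{d+1}$ times a coordinate function, so that $\|\phi\|_P=1$. By symmetry, $L_\sigma\phi=\lambda^\sigma\phi$ with $\lambda^\sigma=\frac12\int k(\x,\y)|\x-\y|^2dP(\y)$. In terms of the chord length $|\x-\y|=\sigma s$,
\[
\lambda^\sigma=\frac{|\mathbb S^{d-1}|}{2m_K|\mathbb S^d|}\int_0^{2/\sigma}K(s)\,s^{d+1}\Big(1-\frac{\sigma^2s^2}4\Big)^{(d-2)/2}ds\le\frac{|\mathbb S^{d-1}|}{2(d+2)|\mathbb S^d|}-c\sigma^2=\lambda_1-c\sigma^2 .
\]
Hence $\E\,\En_n(\phi)\le\lambda_1-c\sigma^2$. Next, put $V:=\sigma^2\|L_n\phi\|_n^2$. Computing the variance of $L_n\phi(\x_1)$ given $\x_1$,
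\[
\E V\ge\sigma^2\,\frac{n-1}{n^2}\Big(\iint k(\x,\y)^2|\x-\y|^2\,dP\,dP-(\lambda^\sigma)^2\Big)\gtrsim\frac1{n\sigma^d}.
\]

We use the test vector $u:=\phi-t\sigma^2L_n\phi$, where $t>0$ is a small constant. On $\Omega$, \eqref{eq:inverse} gives
\[
\En_n(u)\le\En_n(\phi)-2tV+Ct^2V\le\En_n(\phi)-tV .
\]
Since $P_nu=P_n\phi$ and $\En_n(\phi)\lesssim1$ on $\Omega$, the variance of $u$ under $P_n$ is at least $1-Y-Ct\sigma^2$. Here $Y:=|P_n\phi^2-1|+(P_n\phi)^2$ has expectation $O(n^{-1/2})$. The product of $\hl_1$ and this variance is at most $\En_n(u)$, and $\hl_1\lesssim1$ by Lemma~\ref{lem:spurious}. Therefore, on $\Omega$,
\[
\hl_1\le\En_n(\phi)-tV+CY+Ct\sigma^2 .
\]
Off $\Omega$ all these quantities are $O(n^6)$, and $\mathbb P(\Omega^c)\le n^{-8}$ by \eqref{eq:Omega}. Taking expectations,
\[
\E\hl_1\le\lambda_1-(c-Ct)\sigma^2-\frac{ct}{n\sigma^d}+\frac C{\sqrt n}.
\]
Fix $t$ with $Ct\le c/2$. Since $d\ge3$, we have $n^{-1/2}\le\sigma^{1/2}\big(\sigma^2+(n\sigma^d)^{-1}\big)$, so the last term is absorbed for small $\sigma$. Finally, $\max(\sigma^2,(n\sigma^d)^{-1})\ge n^{-2/(d+2)}$ for every $\sigma$.
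\end{proof}

\subsection{A minimax bound for eigenvectors}

Fix $\M$, the norm, and $j\ge1$. Let $\rho_0$ be a density that satisfies (A3) with $\Lambda/2$ in place of $\Lambda$, and for which $\lambda_j$ is simple. Let $\mathcal P$ be the set of densities satisfying (A3) for which $\lambda_j$ is simple and $\gap_j$ is at least half of its value at $\rho_0$. The bound \eqref{eq:main2} is uniform over $\mathcal P$. In this subsection, constants may also depend on $\rho_0$ and on the norm.

\begin{theorem}\label{thm:minimax}
For all large $n$, every measurable map $\widehat v:\M^n\to\R^n$ satisfies
\[
\sup_{\rho\in\mathcal P}\ \E_\rho\min_\pm\|\widehat v\pm\phi_j\|_n\ge c\,n^{-2/(d+2)} .
\]
\end{theorem}

\begin{proof}
We follow the standard many-hypotheses method \cite[Chapter 2]{Tsybakov}. Lower bounds for smoother densities appear in \cite{GLV,CD}.

\emph{Hypotheses.} The eigenfunction $\phi^0$ for $\rho_0$ is $C^1$ and nonconstant. So the continuous vector field $\mathbf v:=\rho_0A\nabla\phi^0$ is nonzero at some point. Center a chart at that point. After reparameterizing one coordinate, we may assume that $\mu$ is Lebesgue measure in the chart. Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$, and let $\psi:=\mathbf v(0)\cdot\partial\chi$ be its derivative in the direction $\mathbf v(0)$. Then $\int\psi=0$ and $\int\psi^2>0$. Fix a cube $Q$ around $0$ so small that
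\begin{equation}\label{eq:cube}
\sup_Q|\mathbf v-\mathbf v(0)|\int|\psi||\partial\chi|\le\frac12\int\psi^2 .
\end{equation}
Let $b:=n^{-1/(d+2)}$, and take $m\asymp b^{-d}$ disjoint cubes of side $b$ in $Q$. Let $\chi_a,\psi_a$ be $\chi,\psi$ transplanted to the $a$-th cube by translating and dilating the variable. For a small constant $\eta>0$ and $\alpha\in\{0,1\}^m$, put
\[
\rho_\alpha:=\rho_0+\eta b\sum_a\alpha_a\psi_a .
\]
These are probability densities satisfying (A3). By the min-max principle, their eigenvalues are within a factor $1+O(b)$ of those for $\rho_0$. So $\rho_\alpha\in\mathcal P$ for large $n$. By Lemma~\ref{lem:elliptic}, their $j$-th eigenfunctions $\phi^\alpha$ lie in a compact subset of $C^1$. Any limit of them as $n\to\infty$ solves the eigenvalue equation for $\rho_0$, and so equals $\pm\phi^0$. Hence, with suitable signs, $\max_\alpha\|\phi^\alpha-\phi^0\|_{C^1}\to0$. By the Varshamov--Gilbert lemma, there is a set $\mathcal A\subseteq\{0,1\}^m$ of size at least $2^{m/8}$ whose elements differ pairwise in at least $m/8$ places.

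\emph{Separation in $L^2(\mu)$.} Take distinct $\alpha,\alpha'\in\mathcal A$, with densities $\rho,\rho'$ and eigenpairs $(\lambda,\phi)$, $(\lambda',\phi')$. Test both eigenvalue equations against $f:=\sum_a(\alpha_a-\alpha_a')\chi_a$ and subtract:
\[
\int(\rho^2-\rho'^2)\langle A\nabla\phi',\nabla f\rangle\,d\mu=\int(\phi-\phi')\dv(\rho^2A\nabla f)\,d\mu+\int(\lambda\rho\phi-\lambda'\rho'\phi')f\,d\mu .
\]
We have $(\rho+\rho')A\nabla\phi'=2\mathbf v+o(1)$ uniformly. By \eqref{eq:cube}, each cube with $\alpha_a\ne\alpha'_a$ contributes at least $\eta b^d(\int\psi^2-o(1))$ to the left side, and the others contribute zero. So the left side is $\gtrsim\eta$. Since $\|f\|_{H^2}\lesssim b^{-2}$ and $|f|\lesssim1$, the right side is at most $Cb^{-2}\|\phi-\phi'\|_{L^2}+o(1)$. Thus $\|\phi-\phi'\|_{L^2}\gtrsim\eta b^2$. Also $\|\phi+\phi'\|_{L^2}\gtrsim1$.

\emph{Separation on the sample.} Form the cells of Step 3 with width $h:=(C\log n/n)^{1/d}$. Let $\Omega'$ be the event that every cell has $P_n$-mass at least $ch^d$. For suitable constants, its probability tends to $1$ uniformly in $\alpha$. Put $s:=d/(d+2)$. By Lemma~\ref{lem:elliptic}, the functions $g=\phi\pm\phi'$ are bounded in $H^2\cap C^{1,s}$. So for $\x$ and $\x_i$ in the same cell,
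\[
|g(\x)|\le|g(\x_i)|+Ch|\nabla g(\x)|+Ch^{1+s}.
\]
Integration by parts gives $\|\nabla g\|_{L^2}^2\lesssim\|g\|_{L^2}$. Hence on $\Omega'$ we have $\|g\|_{L^2}\lesssim\|g\|_n+h\|g\|_{L^2}^{1/2}+h^{1+s}$, and therefore $\|g\|_{L^2}\lesssim\|g\|_n+h^{1+s}$. Since $h^{1+s}=o(b^2)$, we conclude that $\min_\pm\|\phi\pm\phi'\|_n\gtrsim\eta b^2$ on $\Omega'$, for all pairs at once.

\emph{Testing.} The Kullback--Leibler divergence of $n$ samples from $\rho_\alpha$, relative to $n$ samples from $\rho_0$, is at most
\[
n\int\frac{(\rho_\alpha-\rho_0)^2}{\rho_0}\,d\mu\lesssim\eta^2nb^2\asymp\eta^2m .
\]
Fix $\eta$ small. By Fano's inequality, any rule for guessing $\alpha\in\mathcal A$ errs with probability at least $1/2$ under some $\alpha$. Apply this to the rule that minimizes $\min_\pm\|\widehat v\pm\phi^\alpha\|_n$. When it errs and $\Omega'$ holds, the loss of $\widehat v$ is $\gtrsim\eta b^2$ by the triangle inequality. For large $n$, this has probability at least $1/4$.
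\end{proof}

\section{Conclusion}

We upgraded the pointwise limit theorem for graph Laplacians with general norms to convergence of eigenvalues and eigenvectors. Corners of the unit ball can destroy uniform consistency, but they do not affect the order of our spectral bounds. For $d\ge3$, the width $n^{-1/(d+2)}$ gives the rate $n^{-2/(d+2)}$. This is the exact worst-case rate for the eigenvalues of the graph, and the minimax rate for eigenvectors over Lipschitz densities.

Some questions are not addressed here.
\begin{itemize}
\item \textbf{High frequencies.} Our constants depend on $j$ in an unspecified way. Do relative bounds of the same strength hold for eigenvalues up to order $\sigma^{-2}$, the range treated in \cite{Divol}?
\item \textbf{Surfaces.} Is the logarithm in \eqref{eq:main2} necessary when $d=2$?
\item \textbf{Other graphs.} Do the same rates hold for normalized Laplacians and for nearest-neighbor graphs?
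\item \textbf{Debiasing.} On the sphere, the term $(n\sigma^d)^{-1}$ is a systematic downward shift. Can it be estimated from the graph and removed?
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:heat}}\label{app:heat}

We use the equivalent norms $\|z\|_{H^m}=\|(1-\Delta_\M)^{m/2}z\|_{L^2}$. The bounds in $H^{2+m}$ and $H^1$ follow from the spectral theorem, because
\[
(1+\nu)^{m/2}e^{-\sigma^2\nu}\lesssim\sigma^{-m},\qquad1-e^{-\sigma^2\nu}\le\sigma\sqrt\nu\qquad(\nu\ge0).
\]
The $L^q$ bound follows from $\Pi z-z=\int_0^{\sigma^2}e^{t\Delta_\M}\Delta_\M z\,dt$, since the heat semigroup contracts $L^q$.

For the $C^1$ bound, write $z=\sum_{i\ge0}z_i$, where $z_i$ is the spectral component with $4^i\le1+\nu<4^{i+1}$. Apply \eqref{eq:sob} to $\Pi z_i$ and $\nabla\Pi z_i$, with $q=2$ and $h=2^{-i}$. This gives
\[
\|\Pi z_i\|_{C^1}\lesssim2^{i(d/2-1)}e^{-4^i\sigma^2}\|z_i\|_{H^2}.
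\]
Sum over $i$ by Cauchy--Schwarz, using $\sum_i2^{i(d-2)}e^{-2\cdot4^i\sigma^2}\lesssim\beta^2$. \qed

\section{Proof of Lemma~\ref{lem:elliptic}}\label{app:elliptic}

Write \eqref{eq:Apolar} in a smooth local orthonormal frame. The function $N$ is Lipschitz and lies in $[\Lambda^{-1},\Lambda]$, so $A$ is Lipschitz and $A\asymp\mathrm{Id}$. Hence $\En(u)\asymp\|\nabla u\|_{L^2}^2$. Rellich's theorem and the min-max principle give discreteness of the spectrum and $\lambda_i\asymp\nu_i$.

The remaining claims follow from interior elliptic regularity \cite[Chapters 8 and 9]{GT}, applied in finitely many charts. In the form we need, it says the following. If $a$ is a Lipschitz, uniformly positive definite tensor, $2\le q<\infty$, and $u\in H^1\cap L^q$ satisfies $\dv(a\nabla u)\in L^q$, then
\[
\|u\|_{W^{2,q}}\lesssim\|\dv(a\nabla u)\|_{L^q}+\|u\|_{L^q}.
\]
Take $a=\rho^2A$. The case $q=2$ identifies the domain of $L$ and gives $\|z\|_{H^2}\lesssim\|(1+L)z\|_P$. The reverse inequality holds because $a$ is Lipschitz. For an eigenfunction, $\dv(a\nabla\phi_i)=-\lambda_i\rho\phi_i$. Alternating the estimate with the Sobolev embedding reaches any finite $q$ in finitely many steps. Taking $q>d$ gives the $C^1$ bound. \qed

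\end{document}
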